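# Learning with a Min-Oracle but without Weak Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with logical constraints leads to objectives $v(w)=\min_\nu L(w,\nu)$. Li et al. (2023) bound the squared gradient of the Moreau envelope of $v$ by $O(1/\sqrt T)$. Their proof needs the inner minimizer to be Lipschitz in $w$, which generally fails when $\nu$ selects a disjunct. We remove this assumption and determine the cost of doing so. Let the matrix $H$ bound the curvature of $L(\cdot,\nu)$, let $\lambda>0$ be the envelope parameter, and put $Q=\det(I+\lambda H)^{1/2}$. With $T$ stochastic gradients of variance $\sigma^2$, our algorithm attains the rate $Q/T+\sigma\sqrt{Q/T}$, up to a fixed power of $1+\lambda\operatorname{tr}H$. For $\lambda=1/\operatorname{tr}H$ this is the optimal rate of smooth stochastic optimization, with no factor of dimension or logarithm. We also prove that every algorithm needs $\Omega(Q)$ queries, even for one disjunction of two convex losses.

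## 1 Introduction

A common way to impose a logical constraint on a neural network is to translate it into a loss. Li et al. (2023) do this with dual variables for the connectives and a learned variance, which a min-oracle updates. Their convergence theorem (Theorem 3) bounds the expected squared gradient of a Moreau envelope by $O(1/\sqrt T)$. Its full version (Theorem 5 in their Appendix G) assumes that the loss is smooth and Lipschitz, and that the exact and approximate min-oracles are Lipschitz maps. The minimized loss is then weakly convex.

These hypotheses exclude minimization over the ways of satisfying a disjunction, because the best disjunct can jump as the parameters move. The conclusion can then fail. Consider
$$v(w)=\min\{w^2/2,\;w^2/2+w\}.$$
Gradient descent from $w=1$, with an exact min-oracle and a step size in $(0,1)$, stays on the first branch and tends to $0$. The derivative of $v$ exists at every iterate and tends to zero. Yet the second branch is almost tied with the first and has slope about $1$. By Proposition 1 below, the Moreau gradient stays away from zero for every fixed envelope parameter.

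Our approach is to expose such branches with Gaussian probes at all scales. A wide hidden branch is found by a probe that lowers the loss. A narrow one is unlikely to lie next to a suitably randomized output.

The contributions are: 1) a Moreau-envelope guarantee for every $\lambda>0$, with no regularity of the inner minimizer and no Lipschitz bound on the loss; 2) optimal dependence on $T$ when $\lambda\operatorname{tr}H=O(1)$; 3) a lower bound showing that the determinant in the guarantee is unavoidable.

## 2 Logical Losses with a Min-Oracle

### 2.1 Setting

Let $H$ be a positive definite $d\times d$ matrix with largest eigenvalue $\ell$. We write $|\cdot|$ for the Euclidean norm and set
$$\|a\|^2=\langle a,Ha\rangle/\ell,\qquad \|a\|_*^2=\ell\langle a,H^{-1}a\rangle .$$
Thus $\|a\|\le|a|\le\|a\|_*$. Ordinary $\ell$-smoothness corresponds to $H=\ell I$, where the three norms coincide.

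**Assumption 1.** For each $\nu$ in an arbitrary set, $L(\cdot,\nu)$ is differentiable on $\mathbb R^d$, and for all $w,a$,
$$L(w+a,\nu)\le L(w,\nu)+\langle\nabla_wL(w,\nu),a\rangle+\tfrac\ell2\|a\|^2 .$$
The minimum $v(w)=\min_\nu L(w,\nu)$ is attained at some $\psi(w)$, and $g(w)=\nabla_wL(w,\psi(w))$ is measurable. The initial point satisfies $v(w_0)-v^*\le\Delta$, where $v^*=\inf v$ and $\Delta>0$.

**Assumption 2.** An oracle call at $w$ returns a fresh independent sample $G$ from a law depending only on $w$, with $\|\mathbb EG-g(w)\|_*\le b$ and $\mathbb E\|G-\mathbb EG\|_*^2\le\sigma^2$.

The bias $b$ allows an inexact inner minimization. The algorithm knows $H,\Delta,\sigma$ and $b$. Assumption 1 gives
$$v(w+a)\le v(w)+\langle g(w),a\rangle+\tfrac\ell2\|a\|^2.\tag{1}$$
Hence $v-\frac\ell2\|\cdot\|^2$ is concave, and $v$ is locally Lipschitz.

The Moreau envelope is $e_\lambda(w)=\min_u\{v(u)+|u-w|^2/(2\lambda)\}$. Its minimizers $\hat w$ are the proximal points of $w$. They need not be unique, so we use the worst one:
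$$s_\lambda(w)=\max_{\hat w}|w-\hat w|/\lambda .$$
This equals $|\nabla e_\lambda(w)|$ wherever the gradient exists.

### 2.2 Clausal Formulas

For a constraint $\bigwedge_{i\le M}\bigvee_j(a_{ij}(w)\le0)$, the cost of Li et al. is $S=\max_i\min_j(a_{ij})_+$. Their theorem assumes a smooth loss. We need to smooth only the conjunction and the hinge:
$$S^\beta=\beta\log\Big(1+\sum_i\exp\big(\min_j a_{ij}/\beta\big)\Big),\qquad 0\le S^\beta-S\le\beta\log(1+M).$$
Their distributional loss increases with the cost. The resulting objective is therefore a minimum over $\nu$, where $\nu$ chooses one literal per clause and example, and a variance in a compact positive interval.

Assumption 1 holds if the training loss is smooth and bounded below, and the atoms are bounded, Lipschitz and smooth. There are exponentially many choices of literals, but the oracle only has to pick the best literal in each clause.

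### 2.3 Advantages of the Moreau Measure

The following proposition is proved in Appendix A.

**Proposition 1.** *Let $\hat w$ be a proximal point of $w$, and let $q=(w-\hat w)/\lambda$.*

*(i) We have $g(\hat w)=q$, and $v(w+a)\le e_\lambda(w)+X_q(a)\le v(w)+X_q(a)$ for all $a$, where*
$$X_q(a)=\tfrac\lambda2|q|^2+\langle q,a\rangle+\tfrac\ell2\|a+\lambda q\|^2 .$$

*(ii) For every $\nu$,*
$$|\nabla_wL(w,\nu)|^2\le(1+\lambda\ell)^2|q|^2+\frac{2(1+\lambda\ell)}{\lambda}\big(L(w,\nu)-v(w)\big).$$

*(iii) If $v$ is $\varrho$-weakly convex and $\lambda\le1/(2\varrho)$, then $|q|\le4|g(w)|$.*

*Remarks.* By (ii), a small $s_\lambda(w)$ makes $w$ nearly stationary for all nearly optimal assignments at once, including those the oracle never returned. Also, if $w_j\to w$ and $s_\lambda(w_j)\to0$, then by continuity $v(u)\ge v(w)-|u-w|^2/(2\lambda)$ for all $u$. The introductory example shows that small gradients, or nearly nonnegative directional derivatives, imply neither property.

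## 3 A Multiscale Probing Framework

### 3.1 Optimization Procedure

The procedure, given in Appendix B, has three phases.

1. **Descent.** Probe the current point with a Gaussian vector of heavy-tailed scale, and move if the estimated gradients indicate a gain.
2. **Selection.** From a random iterate, follow a Gaussian ray and choose a point beyond which the loss does not fall quickly.
3. **Validation.** Probe that point at large scales, and accept it if few probes show a gain.

**Theorem 1.** *There are absolute constants $C,c$ such that the following holds under Assumptions 1 and 2. Let $\lambda>0$, $T\ge1$ and $Q=\det(I+\lambda H)^{1/2}$. The procedure makes at most $T$ oracle calls, and its output $\bar w$ satisfies*
$$\mathbb E\,s_\lambda(\bar w)^2\le C(1+\lambda\operatorname{tr}H)^{c}\left(\frac{Q\ell\Delta}{T}+\sigma\sqrt{\frac{Q\ell\Delta}{T}}+b^2\right).$$

The proof is in Appendix C. Since $Q\le e^{\lambda\operatorname{tr}H/2}$, parts (ii) and (iii) of Proposition 1 give the following consequence.

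**Corollary 1.** *For $\lambda=1/\operatorname{tr}H$,*
$$\mathbb E\,s_\lambda(\bar w)^2=O\big(\ell\Delta/T+\sigma\sqrt{\ell\Delta/T}+b^2\big)$$
*with an absolute constant. If $v$ is also $\varrho$-weakly convex, the same output satisfies this bound for every envelope parameter $\lambda'\le1/(2\varrho)$.*

*Remarks.* Under the hypotheses of Li et al., take $H=\ell I$ and $b=\ell\epsilon$, where $\epsilon$ is the error of their min-oracle. Their full bound, for exact gradients of $L$, is $O(T^{-1/2}+\epsilon)$. Corollary 1 gives $O(T^{-1}+\epsilon^2)$ for the same envelope, and keeps the order $T^{-1/2}$ under gradient noise.

In that special case $v$ is smooth, and such rates are classical. What is new is that they hold for an arbitrary inner minimizer, at an envelope parameter independent of $T$.

### 3.2 Optimality

Let $\ell_{\min}$ be the smallest eigenvalue of $H$. The next theorem is proved in Appendix D.

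**Theorem 2.** *Fix $H,\lambda,\Delta$, and put*
$$\varepsilon_0=\frac{\sqrt{\ell_{\min}\Delta}}{8d(1+\lambda\ell)^{3/2}} .$$
*Consider any randomized algorithm that makes $T$ queries, each returning $v(w)$, $\psi(w)$ and $g(w)$ exactly. There is an instance of Assumption 1 with two smooth, convex, Lipschitz branches on which*
$$\mathbb P\big(s_\lambda(\bar w)\le\varepsilon_0\big)\le 2(T+1)/Q .$$

*Remarks.* Take $H=\ell I$ and an exact oracle. Together, the theorems show that accuracy $\varepsilon_0/2$ costs $(1+\lambda\ell)^{d/2}$ queries, up to a polynomial in $d$ and $1+\lambda\ell$. For $\lambda\ell\le1$, this cost is polynomial in $d$ exactly when $\lambda\ell=O(\log d/d)$.

Corollary 1 is also optimal as a dimension-free rate. For $\varepsilon\le c'\sqrt{\ell\Delta}$ and sufficiently large $d$, finding a point with expected gradient norm $\varepsilon$ on $\ell$-smooth functions requires $\Omega(\ell\Delta/\varepsilon^2+\ell\Delta\sigma^2/\varepsilon^4)$ calls (Carmon et al., 2020; Arjevani et al., 2023). Proposition 1(ii) transfers this bound to $s_\lambda$ whenever $\lambda\ell\le1$.

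## 4 Related Work

**Weakly convex optimization.** Davis and Drusvyatskiy (2019) proved the $O(T^{-1/2})$ Moreau bound for weakly convex functions, and Jin et al. (2020) applied that analysis to a max-oracle. Li and Pan (2026) showed that the rate is optimal even with an exact oracle. A maximum of uniformly smooth functions is weakly convex, but a minimum need not be, so these results do not cover our setting. For general Lipschitz functions, Kornowski and Shamir (2022) showed that getting near an approximately stationary point is intractable.

**Differences of convex functions.** Our objective is a quadratic minus a convex function. Hu et al. (2024) give finite-time stochastic guarantees for nearly critical points of such differences. Criticality is satisfied at the limit point of our introductory example.

The closest algorithms target directional stationarity. Pang et al. (2017) use nearly active pieces, and Beck and Hallak (2020) use spanning or random search directions. Feng and Yuan (2026) randomize both the direction and the radius of a perturbation, and prove that accumulation points are almost surely directionally stationary. Our probes follow the same idea. To our knowledge, these works give neither a rate for $s_\lambda$ at fixed $\lambda$ nor its query complexity as a function of $\lambda$.

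**Tools.** The link between Gaussian integrals and proximal points is the Hopf–Cole principle, used algorithmically by Osher et al. (2023). We also use the Maurey–Pisier rotation argument (Pisier, 1986), and validation of a random iterate as in Ghadimi and Lan (2013). The selection rule is a discrete form of Riesz's rising sun argument. The median-of-means estimator, and the hiding of a small well in a lower bound, go back to Nemirovski and Yudin (1983).

## 5 Conclusion

The Moreau guarantee for training with a min-oracle survives without regularity of the inner minimizer, at a cost governed by $\det(I+\lambda H)^{1/2}$. The result has three limitations. The constants are very large (the proof gives $c=61$), so the procedure is not a practical training method. We show that $Q$ and the smooth rate are each necessary, but not that their product is. Finally, conjunctions and hinges must still be smoothed.

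## Appendix A. Proof of Proposition 1

In all appendices we divide the loss by $\ell$ and multiply $\lambda$ by $\ell$, so that $\ell=1$. This preserves $\lambda H$ and the proximal points, and divides $s_\lambda,\Delta,\sigma,b$ by $\ell$.

(i) By (1), the function
$$a\mapsto\langle g(\hat w),a\rangle+\tfrac12\|a\|^2+|\hat w+a-w|^2/(2\lambda)$$
is minimized at $0$. Hence $g(\hat w)=q$. Now apply (1) at $\hat w$ with increment $a+\lambda q$, and use $v(\hat w)=e_\lambda(w)-\lambda|q|^2/2$.

(ii) Minimizing the quadratic upper bound on $L(\cdot,\nu)$ plus the proximal term gives
$$e_\lambda(w)\le L(w,\nu)-\frac{\lambda|\nabla_wL(w,\nu)|^2}{2(1+\lambda)}.$$
Part (i) with $a=0$ gives
$$v(w)\le e_\lambda(w)+\lambda(1+\lambda)|q|^2/2.\tag{2}$$
Combining the two inequalities proves (ii).

(iii) A weakly convex $v$ has a subgradient at $w$, and (1) forces it to equal $g(w)$. With $\delta=|\hat w-w|$,
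$$-|g(w)|\delta-\varrho\delta^2/2\le v(\hat w)-v(w)\le-\delta^2/(2\lambda).$$
Hence $\delta\le4\lambda|g(w)|$. ∎

Taking $a=-H^{-1}g(w)$ in (1), and then applying the result at $\hat w$, also gives
$$\|g(w)\|_*^2\le2(v(w)-v^*),\qquad s_\lambda(w)^2\le2(v(w)-v^*).\tag{3}$$

## Appendix B. The Algorithm

We first describe one trial, at an accuracy $\gamma>0$. Set
$$D=\operatorname{tr}H,\quad K=\lceil1000+\lambda D\rceil,\quad N=K^{32}Q,\quad k=K^4,\quad r=\frac{\gamma}{\sqrt D},\quad\gamma_0=\frac{\gamma}{\sqrt{k+1}},$$
$$n=\Big\lceil \frac{N\Delta}{\gamma^2}\Big\rceil,\qquad p=\frac1{2K^2Q\log n},\qquad m=\Big\lceil\frac{16\log n}{p}\Big\rceil .$$
A trial requires $K^3b\le\gamma\le\sqrt\Delta$. We will often use
$$D\ge1,\qquad \lambda\le\lambda D\le K,\qquad 1\le Q\le e^{K/2},\qquad r^2/\lambda\ge\gamma^2/K .$$
Below, $Z$ and $Z'$ are independent standard Gaussian vectors.

**Proposition 2.** *For $\beta\in(0,1/2]$, using $O((1+\sigma^2/\gamma_0^2)\log(1/\beta))$ calls at $w$, one can compute an estimate $\hat g=g(w)+e$ with*
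$$\mathbb P(\|e\|_*>\gamma_0)\le\beta,\qquad\mathbb E(\|e\|_*^2-\gamma_0^2)_+\le\beta\gamma_0^2,\qquad\mathbb E\|e\|_*^4\le2\gamma_0^4 .$$
*We call this a $\beta$-estimate.*

*Proof.* Since $b^2\le\gamma_0^2/288$, the mean of $1+\lfloor288\sigma^2/\gamma_0^2\rfloor$ calls has mean square error at most $(\gamma_0/12)^2$. Take $j$ such means, where $j$ is the least odd integer with $j\ge\max\{9,\log_2(1/\beta)\}$. Return the one whose smallest centered ball containing a majority of the means has least radius.

If a majority lie within $u/3$ of $g(w)$, that radius is at most $2u/3$, and the output is within $u$ of $g(w)$. So for $u\ge\gamma_0$,
$$\mathbb P(\|e\|_*>u)\le2^j(\gamma_0/4u)^j=(\gamma_0/2u)^j .$$
This tail bound and its integrals give the three claims. ∎

**The score.** Given $x$ and $z=x+a$, take fresh $(1/N)$-estimates $\hat g_j$, with errors $e_j$, at the points $x+ja/k$ for $0\le j\le k$. Define
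$$\Gamma(x,z)=-\frac1k\sum_{j<k}\langle\hat g_j,a\rangle-\frac{\|a\|^2}k+\frac{\|\hat g_k\|_*^2}4-\gamma^2,\qquad z^+=z-H^{-1}\hat g_k .$$

**Trial($\gamma$).**

1. *Descent.* Start at $x_0=w_0$. For $j=0,\dots,n-1$:
   - Take $t=0$ with probability $1/2$. Otherwise draw $t$ from the density $2r^2/t^3$ on $[r,\infty)$.
   - Put $z=x_j+tZ$ with a fresh $Z$.
   - Set $x_{j+1}=z^+$ if $\Gamma(x_j,z)>0$, and $x_{j+1}=x_j$ otherwise.

   Choose $x$ uniformly from $x_0,\dots,x_{n-1}$.

2. *Selection.* Draw $\rho$ uniformly from $[r,2r]$ and a fresh $Z$. Put $h=\rho Z$ and $y_j=x+jh$. Take $n^{-3}$-estimates $\hat g(y_j)$ for $0\le j\le K^6$, and let $\mu_j=\langle\hat g(y_j),h\rangle$. Choose $i_*\in\{K^2,\dots,K^6\}$ to minimize
$$\sum_{j=K^2+1}^{i_*}\Big(\mu_j+\frac{j\gamma^2}{2K}\Big).$$
Reject unless $\|h\|\le10\gamma$, $\|\hat g(x)\|_*\le9\gamma$ and $i_*\le K^3$. Put $y=y_{i_*}$.

3. *Validation.* Run $m$ independent tests. Each draws $Z'$, and $\tau$ from the density $1/(\tau\log n)$ on $[K^4r,nK^4r]$. It raises an *alarm* if $\Gamma(x,y+\tau Z')\ge\tau^2/(2\lambda)$. Accept $y$ if there are fewer than $pm/2$ alarms.

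The full procedure runs independent trials with $\gamma_j^2=2^j\gamma^2$ for $j=0,1,\dots$, as long as $\gamma_j^2\le\Delta$. It returns the first accepted point, or $w_0$ if there is none. The initial $\gamma$ is fixed in Section C.5.

## Appendix C. Proof of Theorem 1

### C.1 The probability of finding a hidden branch

Fix $q\neq0$ and put $s=|q|$. Call a pair $(\tau,a)$ a *hit* if
$$\lambda s/K\le\tau\le3\lambda s,\qquad X_q(a)\le-\tau^2/\lambda,\qquad\|a\|^2\le3K^3\tau^2/\lambda .$$

**Proposition 3.** $\displaystyle\int_0^\infty\mathbb P\big((\tau,\tau Z)\text{ is a hit}\big)\frac{d\tau}\tau\ge\frac1{K^2Q}$.

*Proof.* With $\bar a=a+\lambda q$, expanding the squares gives
$$|a|^2+2\lambda X_q(a)=\langle\bar a,(I+\lambda H)\bar a\rangle .$$
Let $B=(I+\lambda H)^{-1/2}$. By this identity, the density of $\tau Z$ at $a$ is $Q^{-1}e^{\lambda X_q(a)/\tau^2}$ times the density of $\tau BZ-\lambda q$ at $a$.

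For $a=\tau BZ-\lambda q$ and $\kappa=\lambda s/\tau$,
$$\frac{\lambda X_q(a)}{\tau^2}=-\frac{\kappa^2}2+\kappa\xi+\frac\chi2,\qquad\xi=\langle q/s,BZ\rangle,\quad\chi=\lambda\|BZ\|^2 .$$
By Markov's inequality, with probability at least $1/2$ we have both $|\xi|\le2$ and $\|BZ\|^2\le4D$. Fix such a $Z$. For $\alpha\in[1,2]$, the expression above equals $-\alpha$ at
$$\kappa(\alpha)=\xi+\sqrt{\xi^2+\chi+2\alpha}.$$
The square root is at most $2\sqrt K$. Hence
$$\tfrac13<\sqrt6-2\le\kappa(\alpha)\le4\sqrt K\le K,\qquad\kappa'(\alpha)\ge\frac1{2\sqrt K}.$$
The corresponding values of $\tau$ therefore have $d\tau/\tau$-measure at least $1/(8K)$. Each gives a hit, because
$$\|a\|^2\le(8D+2K^2)\tau^2\le3K^3\tau^2/\lambda.$$
At these hits the density ratio is at least $e^{-2}/Q$. By Fubini's theorem, the integral is at least $e^{-2}/(16KQ)\ge1/(K^2Q)$. ∎

### C.2 The descent phase

For a score, write $\mathcal E=\sum_{j=0}^k\|e_j\|_*^2$. Proposition 2 gives
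$$\mathbb E(\mathcal E-\gamma^2)_+\le\gamma^2/N,\qquad\mathbb P(\mathcal E\le\gamma^2)\ge\tfrac12,\qquad(\mathbb E\mathcal E^2)^{1/2}\le2\gamma^2.\tag{4}$$
Define the noiseless quantity
$$\Psi(x,z)=v(x)-v(z)+\tfrac1{16}\|g(z)\|_*^2-\tfrac3k\|z-x\|^2-9\gamma^2 .$$

**Proposition 4.** *We always have $v(z^+)\le v(x)-\Gamma+\mathcal E-\gamma^2$. If $\|g(x)\|_*\le10\gamma$, then also $\Psi\le\Gamma+\mathcal E-\gamma^2$.*

*Proof.* Let $g_j=g(x+ja/k)$. Applying (1) forwards and backwards along the segment gives
$$\frac1k\sum_{j=1}^{k}\langle g_j,a\rangle-\frac{\|a\|^2}{2k}\le v(z)-v(x)\le\frac1k\sum_{j=0}^{k-1}\langle g_j,a\rangle+\frac{\|a\|^2}{2k}.$$
Moreover, $|\langle e_j,a\rangle|/k\le\|e_j\|_*^2/2+\|a\|^2/(2k^2)$, and (1) gives
$$v(z^+)\le v(z)-\tfrac14\|\hat g_k\|_*^2+\|e_k\|_*^2 .$$
Together with the upper Riemann bound, these prove the first claim.

For the second, the two Riemann sums differ by at most
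$$\tfrac1{16}\big(\|g(x)\|_*^2+\|g(z)\|_*^2\big)+8\|a\|^2/k^2 .$$
Also $\|\hat g_k\|_*^2\ge\|g(z)\|_*^2/2-\|e_k\|_*^2$. The lower Riemann bound now yields
$$\Gamma\ge v(x)-v(z)+\tfrac1{16}\big(\|g(z)\|_*^2-\|g(x)\|_*^2\big)-\tfrac3k\|a\|^2-\mathcal E-\gamma^2,$$
which implies the claim. ∎

From now on $x$ is the random iterate chosen in Step 1, and $\mathcal G$ is the event $\|g(x)\|_*\le10\gamma$. For a fresh score at $(x,x+tZ)$, put
$$\Theta(t)=\mathbb E\big[\Gamma_++(\mathcal E-\gamma^2)_+\big].$$
By Proposition 4,
$$\mathbb E[\mathbf 1_{\mathcal G}\Psi(x,x+tZ)_+]\le\Theta(t).\tag{5}$$

Each descent step satisfies $v(x_{j+1})\le v(x_j)-\Gamma_++(\mathcal E-\gamma^2)_+$. Summing over $j$ and using (4) gives
$$\frac{\Theta(0)}2+\int_r^\infty\Theta(t)\frac{r^2\,dt}{t^3}\le\frac{3\gamma^2}N,
\qquad\text{so}\qquad
\int_r^{K^7r}\Theta(t)\frac{dt}r\le\frac{3K^{21}\gamma^2}N.\tag{6}$$
The same step inequality, with Minkowski's inequality, gives
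$$\big(\mathbb E(v(x)-v^*)^2\big)^{1/2}\le\Delta+2n\gamma^2\le3n\gamma^2.\tag{7}$$

### C.3 Selection and acceptance

Let $\mathcal R$ be the event that all estimates in Step 2 have error at most $\gamma$. Then $\mathbb P(\mathcal R^c)\le n^{-2}$. On $\mathcal R$, passing Step 2 implies $\mathcal G$. Let $\mathcal A$ be the event that the trial accepts.

**Proposition 5.** *We have $\mathbb P(\mathcal A)\ge3/4$. If $\mathcal R$ holds and Step 2 is passed, then*
$$v(x+tZ)\ge v(y)-\frac{t^2-i_*^2\rho^2}{2\lambda}\qquad\text{for }i_*\rho\le t\le K^6r.\tag{8}$$

*Proof.* Suppose that $\mathcal R$ and $\mathcal G$ hold and $\|h\|\le10\gamma$. Put $\phi(u)=v(x+uh)$. Since $\phi(u)-u^2\|h\|^2/2$ is concave, we have almost everywhere
$$\phi'\ge\mu_j-110\gamma^2\ \text{ on }[j-1,j],\qquad\phi'\le\mu_j+110\gamma^2\ \text{ on }[j,j+1].\tag{9}$$
By (1), also
$$\phi(j)-\phi(0)\le(100j+50j^2)\gamma^2.\tag{10}$$

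The minimality of $i_*$ gives
$$\int_{i_*}^u\Big(\mu_{\lceil\omega\rceil}+\frac{\lceil\omega\rceil\gamma^2}{2K}\Big)d\omega\ge0$$
for integers $u\in[i_*,K^6]$, and by linear interpolation for all real $u$ in that interval. For $\omega\ge K^2$ we have $\lceil\omega\rceil/(2K)+110\le\omega/K$. So (9) yields
$$\phi(u)-\phi(i_*)\ge-\frac{\gamma^2(u^2-i_*^2)}{2K}.$$
Setting $u=t/\rho$ and using $\gamma^2/(K\rho^2)\le1/\lambda$ proves (8).

We now bound each cause of rejection.

*The ray is too long.* Since $\mathbb E\|h\|^2\le4\gamma^2$, we have $\mathbb P(\|h\|>10\gamma)\le0.04$.

*The gradient test fails.* On $\mathcal R$ this requires $\|g(x)\|_*>8\gamma$. A fresh score at $(x,x)$ then has
$$\Gamma+\mathcal E-\gamma^2\ge\|g(x)\|_*^2/8-2\gamma^2\ge6\gamma^2.$$
By (6), the probability is at most $1/N$.

*The index is too large.* Suppose $i=i_*>K^3$, while $\mathcal R$ holds and the other two conditions of Step 2 are met. The minimized sum is at most the empty sum, which is $0$. Hence (9) and (10) give
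$$\phi(0)-\phi(i+1)\ge\gamma^2\Big(\frac{i^2-K^4}{4K}-110i-51K^4\Big)\ge\frac{\gamma^2i^2}{6K}.$$
It follows that $\Psi(x,y_{i+1})\ge\gamma^2$. For each fixed $i$, the radius $(i+1)\rho$ lies in $[r,K^7r]$ and has density at most $1/r$. By (5), (6) and a union bound over $i$, the probability is at most $3K^{27}/N$.

*Validation fails.* Fix $i\le K^3$. Given $x,\rho,\tau$, the point $y_i+\tau Z'$ has the law of $x+tZ$, where $t^2=i^2\rho^2+\tau^2\le2\tau^2$. Under this change of variable, $d\tau/\tau^3\le4\,dt/t^3$. By Markov's inequality and a union bound over $i$, the probability that Step 2 is passed and a given test alarms is at most
$$\frac{8\lambda K^3}{\log n}\int_r^\infty\Theta(t)\frac{dt}{t^3}\le\frac{24K^4}{N\log n}.$$
Applying Markov's inequality to the number of alarms bounds the probability of this rejection by $96K^6Q/N$.

These four bounds and $\mathbb P(\mathcal R^c)$ sum to less than $1/4$. ∎

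### C.4 Quality of an accepted point

**Proposition 6.** $\mathbb E[s_\lambda(y)^2\mathbf 1_{\mathcal A}]\le2K^{20}\gamma^2$.

*Proof.* Write $s=s_\lambda(y)$, and let $q$ come from a proximal point attaining it. By (1) and (3), on $\mathcal A$,
$$s^2\le4(v(x)-v^*)+2\|y-x\|^2\le4(v(x)-v^*)+200K^6\gamma^2 .$$
So (7) gives
$$\mathbb E[s^4\mathbf 1_{\mathcal A}]\le(13n\gamma^2)^2.\tag{11}$$
Thus the event $s>n\gamma$ contributes at most $169\gamma^2$ to the expectation. By Cauchy–Schwarz, any event of probability at most $n^{-2}$, such as $\mathcal R^c$, contributes at most $13\gamma^2$. The event $s\le K^{10}\gamma$ contributes at most $K^{20}\gamma^2$. Two cases remain.

**Case 1: $\mathcal R$ holds and $K^5r/\lambda\le s\le n\gamma$.** Condition on the first two steps, and suppose Step 2 is passed. The interval $[\lambda s/K,3\lambda s]$ lies in $[K^4r,nK^4r]$. By Proposition 3, each test draws a hit with probability at least $2p$.

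For a hit, put $z=y+\tau Z'$. Proposition 1(i) and (10) give
$$v(x)-v(z)\ge\tau^2/\lambda-51K^6\gamma^2,\qquad\|z-x\|^2\le6K^3\tau^2/\lambda+200K^6\gamma^2 .$$
Since $\tau^2/\lambda\ge K^7\gamma^2$,
$$\Psi(x,z)\ge(1-18/K)\tau^2/\lambda-52K^6\gamma^2\ge\tau^2/(2\lambda).$$
By Proposition 4 and (4), each test therefore alarms with probability at least $p$. Chernoff's bound shows that the trial accepts with conditional probability at most $e^{-pm/8}\le n^{-2}$. This case contributes at most $13\gamma^2$.

**Case 2: $\mathcal R$ holds and $K^{10}\gamma<s<K^5r/\lambda$.** Let $\mathcal S$ be the intersection of this event with $\mathcal A$. Let $Z$ be the vector of Step 2, and let $Z'$ be an auxiliary Gaussian vector independent of the trial. For $K^2\le i\le K^3$ and $u\in U=[K^9\gamma,\,3K^5r/\lambda]$, put
$$\tau=\lambda u,\qquad t=\sqrt{i^2\rho^2+\tau^2}\in[r,K^6r],\qquad R_{i,u}=\frac{v(x+tZ)-v(y_i+\tau Z')}{\tau}.$$

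On $\mathcal S$, a hit $(\tau,\tau Z')$ has $u\in U$ and $s\le Ku$. By Proposition 1(i) and (8), it also has $R_{i_*,u}\ge u/2$. Apply Proposition 3 conditionally on the trial, and then take a union bound over $i_*$:
$$\mathbb E[s^2\mathbf 1_{\mathcal S}]\le K^4Q\sum_{i=K^2}^{K^3}\int_Uu\,\mathbb P(\mathcal G,\ R_{i,u}\ge u/2)\,du.\tag{12}$$

To bound this probability, fix $i,u$ and condition on $x,\rho$. Define
$$Z_\omega=Z\cos\omega+Z'\sin\omega,\qquad Z'_\omega=-Z\sin\omega+Z'\cos\omega .$$
For every $\omega$, these are independent standard Gaussian vectors. With $\theta=\arcsin(\tau/t)$, we have $y_i+\tau Z'=x+tZ_\theta$ and $t\theta\le2\tau$.

The function $\omega\mapsto v(x+tZ_\omega)$ is Lipschitz. By (1), its derivative equals $t\langle g(x+tZ_\omega),Z'_\omega\rangle$ wherever it exists. Hence
$$R_{i,u}\le\frac1\theta\int_0^\theta2\,|\langle g(x+tZ_\omega),Z'_\omega\rangle|\,d\omega .$$
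Each integrand has the law of $F_t=2|g(x+tZ)|\,|\zeta|$, where $\zeta$ is an independent standard normal variable. By Markov's and Jensen's inequalities,
$$u\,\mathbb P(\mathcal G,\ R_{i,u}\ge u/2)\le4\,\mathbb E[\mathbf 1_{\mathcal G}(F_t-u/4)_+].$$

As $\rho$ varies, $t$ has density $t/(i^2r\rho)\le K^2/r$ on its range. Substitute into (12) and integrate over $u\ge K^9\gamma$:
$$\mathbb E[s^2\mathbf 1_{\mathcal S}]\le8K^9Q\int_r^{K^6r}\mathbb E\big[\mathbf 1_{\mathcal G}(F_t-K^9\gamma/4)_+^2\big]\frac{dt}r.\tag{13}$$

Now fix $t\le K^6r$ and put $z=x+tZ$. On $\mathcal G$, inequality (1) gives $v(z)-v(x)\le50\gamma^2+\|tZ\|^2$. By the definition of $\Psi=\Psi(x,z)$,
$$|g(z)|^2/16\le\Psi_++59\gamma^2+2\|tZ\|^2 .$$
With $V=\|Z\|/\sqrt D$ and $W=(1+V)|\zeta|$, it follows that
$$F_t\le8\sqrt{\Psi_+}\,|\zeta|+12K^6\gamma W .$$

The variable $V^2$ is a convex combination of squared standard normals, so $\mathbb Ee^{V^2/4}\le\sqrt2$. Since $W\le1+V^2+\zeta^2$, we get $\mathbb Ee^{W/4}\le3$, and hence
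$$\mathbb E(W-4K^2)_+^2\le96e^{-K^2}.$$
Using $K^9/4\ge48K^8$ and (5),
$$\mathbb E\big[\mathbf 1_{\mathcal G}(F_t-K^9\gamma/4)_+^2\big]\le128\,\Theta(t)+K^{14}e^{-K^2}\gamma^2 .$$
Therefore (6) and (13) give
$$\mathbb E[s^2\mathbf 1_{\mathcal S}]\le\big(3072K^{30}Q/N+8K^{29}Qe^{-K^2}\big)\gamma^2\le\gamma^2 .$$

All contributions together are at most $(K^{20}+196)\gamma^2\le2K^{20}\gamma^2$. ∎

### C.5 Completion of the proof

Since $\log N=O(K)$, one score costs $O(K^9(1+\sigma^2/\gamma^2))$ calls. Since $\Delta/\gamma^2\ge1$, we have $\log^2n=O(K^2\Delta/\gamma^2)$, and so $m=O(n)$. Step 2 costs $O(K^{10}(1+\sigma^2/\gamma^2)\log n)$ calls, which is dominated by the bound for the $n$ scores of Step 1.

Summing the geometric series over the trials, the whole procedure makes at most
$$C_0K^{41}Q\Big(\frac\Delta{\gamma^2}+\frac{\Delta\sigma^2}{\gamma^4}\Big)$$
calls, for an absolute constant $C_0$. Choose
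$$\gamma^2=A+\sigma\sqrt A+K^6b^2,\qquad A=2C_0K^{41}Q\Delta/T .$$
The number of calls is then at most $T$, and every trial meets its requirement on $b$.

Let $J\ge0$ be the number of scheduled trials, so that $\Delta<2^J\gamma^2$. By Proposition 5, trial $j$ is reached with probability at most $4^{-j}$. Proposition 6 and (3) then give
$$\mathbb E\,s_\lambda(\bar w)^2\le\sum_{j<J}4^{-j}\cdot2K^{20}2^j\gamma^2+4^{-J}\cdot2\Delta\le(4K^{20}+2)\gamma^2 .$$
Since $K\le1001(1+\lambda\operatorname{tr}H)$, undoing the normalization proves Theorem 1 with $c=61$. ∎

## Appendix D. Proof of Theorem 2

Take $w_0=0$, and put
$$R=\sqrt{2\Delta},\qquad\eta=\frac1{4d},\qquad\alpha=\frac{\eta R}{2\sqrt{1+\lambda}},\qquad\|a\|_\lambda^2=\langle a,H(I+\lambda H)^{-1}a\rangle .$$
Then $\|a\|_\lambda\le\|a\|\le\sqrt{1+\lambda}\,\|a\|_\lambda$.

Let $\mathcal H_\alpha(t)$ be the Huber function, equal to $t^2/2$ for $0\le t\le\alpha$ and to $\alpha t-\alpha^2/2$ for $t>\alpha$. Draw $z$ uniformly from the ellipsoid $\|z\|_\lambda\le(1-\eta)R$, and define
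$$L_0(w)=\mathcal H_\alpha(\|w\|),\qquad L_1(w)=\tfrac12\|w-z\|^2-\tfrac12R^2,\qquad v=\min\{L_0,L_1\}.$$
Assumption 1 holds, because $v(0)\le0$ and $v^*=-\Delta$.

**The second branch is rarely seen.** Let $\Omega_z=\{L_1\le L_0\}$. For $w\in\Omega_z$, the distance $t=\|w-z\|$ satisfies
$$t^2\le R^2+2\alpha\big(t+\sqrt{1+\lambda}\,R\big).$$
Hence $t\le R+2\alpha\sqrt{1+\lambda}=(1+\eta)R$.

The unit ball of $\|\cdot\|_\lambda$ has $Q$ times the volume of the unit ball of $\|\cdot\|$. So for every fixed $w$,
$$\mathbb P(w\in\Omega_z)\le\Big(\frac{1+\eta}{1-\eta}\Big)^d\frac1Q\le\frac2Q.\tag{14}$$

**Every successful output lies in $\Omega_z$.** Suppose $w\notin\Omega_z$ and $s_\lambda(w)\le\varepsilon_0$. By Proposition 1(ii),
$$\sqrt{\ell_{\min}}\min\{\|w\|,\alpha\}\le|\nabla L_0(w)|\le(1+\lambda)\varepsilon_0<\sqrt{\ell_{\min}}\,\alpha .$$
Thus $\|w\|<\alpha\le\eta R/2$. Computing the Moreau envelope of the quadratic $L_1$ gives
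$$e_\lambda(w)\le\tfrac12\|w-z\|_\lambda^2-\tfrac12R^2\le\tfrac12R^2\big((1-\eta/2)^2-1\big)\le-\eta R^2/4 .$$
But $v(w)=L_0(w)\ge0$, so (2) gives $e_\lambda(w)\ge-\alpha^2/2\ge-\eta^2R^2/8$. This is a contradiction.

**The query bound.** Fix the algorithm's random seed and run it with the answers of $L_0$ alone. This produces $T$ queries and one output, all independent of $z$. If none of these points lies in $\Omega_z$, the run on $v$ is identical and fails. By (14), the success probability is at most $2(T+1)/Q$. Averaging over the seed, some fixed $z$ satisfies the same bound.

Finally, replace $L_1$ by $\mathcal H_{2R}(\|w-z\|)-R^2/2$. This changes $L_1$ only where $t=\|w-z\|>2R$. There the new branch is at least $3Rt/4$, while $L_0\le(Rt+R^2)/8$. So $v$ and all oracle answers are unchanged, and both branches are now smooth, convex and Lipschitz. ∎
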